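# Exactly Unbiased Data Fusion with an Unknown Density Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large observational study (OBS), even a confounded one, can sharpen the average treatment effect (ATE) estimated from a small randomized trial. Jung and Yang (2026) achieve this without bias when the density ratio between the two covariate laws is known. When the ratio is estimated, their guarantee is asymptotic, and its variance does not fall below the trial-only efficiency bound. We show that the ratio need not be known. If it lies in a linear model with unknown coefficients, a determinant gives a closed-form estimator that is exactly unbiased under any OBS confounding. Its variance asymptotically attains a lower bound that every unbiased estimator obeys at every sample size. We then find the attainable bound for every totally bounded ratio model, and characterize the analytic models under which OBS covariates can help. For ratios proportional to $(1+\gamma^\top t)^\nu$ with a continuous feature $t$, they can help if and only if $\nu$ is an integer.

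## 1 Introduction

The variance of a trial estimate has two sources: noise in the outcomes, and chance in which patients were enrolled. Regressions fitted on an OBS address the first. The OBS covariates can address the second, provided that something is known about the density ratio $r_0$ between the two populations.

The AIPW-Fusion (AIPWF) estimator of Jung and Yang (2026) uses both. Their main result, Theorem 1, proves unbiasedness and gives the variance and the optimal weights, but it requires $r_0$ itself. We ask what an exactly unbiased estimator can achieve when only a model for $r_0$ is available. We obtain three results.

(i) **An estimator for linear ratio models**, determinantal fusion (DF). Our Theorem 1 extends theirs from zero to $k$ unknown ratio parameters. With data-driven inputs, DF stays exactly unbiased and asymptotically attains a lower bound valid for all unbiased estimators (Sec. 3).

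(ii) **The optimal variance for general ratio models**, with one unbiased procedure that attains it at every law with bounded outcomes (Sec. 4.1).

(iii) **A characterization of when borrowing is possible.** Rational models allow full semiparametric efficiency at almost every parameter. The logistic model with continuous features allows no gain at any sample size (Sec. 4.2).

Section 2 fixes the notation. Section 5 draws a consequence for the conditional ATE (CATE), and Section 6 works through an example. All proofs are in Appendix A.

### 1.1 Related Work

**Unbiased borrowing.** External predictions can be added to an estimator without biasing it (Gagnon-Bartsch et al., 2023; Angelopoulos et al., 2023). Mani et al. (2026) compute the finite-sample cost of tuning them when the populations coincide. Chernozhukov et al. (2026) extend exact unbiasedness and variance optimization to general linear functionals. They require a known Riesz representer, which under covariate shift is the density ratio, and they note that estimating it generally leaves a bias.

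**Efficiency under ratio models.** A parametric ratio or propensity model lowers the asymptotic efficiency bound in closely related problems, and efficient estimators are available (Qin, 1998; Chen et al., 2008; Shu and Tan, 2018; see also Hahn, 1998). We do not claim those asymptotic bounds as new. Our contribution is to determine when they can be reached with no bias, and what replaces them otherwise. Table 1 compares the guarantees.

*Table 1: Guarantees under covariate shift. The third and fourth rows concern related targets.*

| Method | Requirement on the ratio | Proved exactly unbiased |
|---|---|:-:|
| Jung and Yang (2026), Thm. 1 | known | ✓ |
| Jung and Yang (2026), Thm. 2(ii) | no model | × |
| Chernozhukov et al. (2026) | known | ✓ |
| Chen et al. (2008); Shu and Tan (2018) | modeled | × |
| This paper | modeled | ✓ |

**Exact moment identities.** Our tools have several sources. Weighting by a determinant to remove the bias of a matrix inverse is the idea behind determinantal averaging (Dereziński and Mahoney, 2019). The projection in Sec. 4.1 is functional differencing (Bonhomme, 2012), applied after conditioning on the pooled sample (Kalbfleisch, 1978). The lower bounds use the classical theory of unbiased estimators of zero (Halmos, 1946; Barankin, 1949; Hoeffding, 1977). Kagan and Palamodov (1967) connected unbiased estimation with polynomial relations in exponential families. Mattner (1996) showed that completeness can force unbiased estimators to be inefficient.

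## 2 Background and Setting

A record is $V=(X,A,Y)$, with covariates $X\in\mathcal X\subseteq\mathbb R^d$, binary treatment $A$, and outcome $Y$. Subscripts $R$ and $O$ refer to the trial and the OBS. All records are independent, and those from one source are identically distributed. Table 2 lists the notation.

*Table 2: Notation.*

| Symbol | Meaning |
|---|---|
| $P$, $Q$; $r_0=dP/dQ$ | trial and OBS covariate laws; their ratio |
| $n$, $N$; $\rho=n/N$ | trial and OBS sample sizes |
| $X_i$, $X'_l$; $\mathbb P_n$, $\mathbb Q_N$ | trial and OBS covariates; sample means |
| $e(x)$, $\mu_R(x,a)$ | trial propensity and outcome regression |
| $\tau_0=\mu_R(\cdot,1)-\mu_R(\cdot,0)$; $\theta_0=\mathbb E_R\tau_0$ | CATE; ATE |
| $p_O=1/(1+\rho r_0)$ | OBS share of the pooled population at $x$ |

**Assumption 1 (Randomization).** In the trial, $Y=Y(A)$, treatment is independent of the potential outcomes given $X$, and $\mathbb E_RY^2<\infty$. The propensity $e$ is known and stays away from 0 and 1.

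**Assumption 2 (Overlap).** The ratio $r_0$ exists and is bounded away from $0$ and $\infty$.

Both assumptions hold throughout. An estimator is *unbiased under a ratio model* if its mean is $\theta_0$ for every pair of laws whose ratio lies in that model. The law $Q$, the outcome laws, and the OBS confounding are otherwise unrestricted.

For a square-integrable regression $q$, the AIPW score (Robins et al., 1994) is
$$\varphi(V;q)=q(X,1)-q(X,0)+\Big(\frac Ae-\frac{1-A}{1-e}\Big)\{Y-q(X,A)\}.$$
It satisfies $\mathbb E_R[\varphi(V;q)\mid X]=\tau_0(X)$. Put
$$\sigma^2(q)=\mathbb E_R\operatorname{Var}_R\{\varphi(V;q)\mid X\},\qquad J(h)=\operatorname{Var}_R(\tau_0-h)+\rho\operatorname{Var}_O(r_0h).$$
The minimum of $\sigma^2(q)$ is $\sigma_0^2=\sigma^2(\mu_R)$. The trial-only efficiency bound is $\mathcal V_{\rm RCT}=\sigma_0^2+\operatorname{Var}_R\tau_0$.

In this notation, Theorem 1 of Jung and Yang (2026) states that
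$$\mathbb P_n\varphi(\cdot;\hat\mu_\lambda)+\omega\{\mathbb Q_N(r_0\hat g)-\mathbb P_n\hat g\}\tag{1}$$
is unbiased, with variance $\{\sigma^2(\hat\mu_\lambda)+J(\omega\hat g)\}/n$. Here $\hat\mu_\lambda$ blends a trial regression with an OBS regression, and $\hat g$ is the OBS effect prediction. Both are held fixed. We write $\mathcal V_{\rm AIPWF}$ for the minimum of $\sigma^2(\hat\mu_\lambda)+J(\omega\hat g)$ over $(\lambda,\omega)$.

**Lemma 1 (Constrained corrections).** Let $\mathcal S\subseteq L^2(P)$ be a closed subspace containing the constants. Then
$$\mathcal V(\mathcal S):=\sigma_0^2+\min_{h\perp\mathcal S}J(h)=\mathcal V_{\rm RCT}-\min_{s\in\mathcal S}\mathbb E_R[p_O(\tau_0-s)^2].\tag{2}$$
The two minimizers are related by $h=p_O(\tau_0-s)$.

## 3 Fusion under a Linear Ratio Model

**Assumption 3 (Linear ratio model).** The ratio is $r_0=r_*+\gamma^\top b$, where $r_*$ and $b=(b_1,\dots,b_k)^\top$ are known bounded functions and $\gamma\in\mathbb R^k$ is unknown. The matrix $G=\mathbb E_O[bb^\top]$ is invertible, and $N>k$.

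A known ratio is the case $k=0$. The main case is $r_*=0$, with $b$ a basis, for instance splines in the covariates that drive enrollment.

### 3.1 Estimator, Variance, and Lower Bound

**Definition 1 (DF estimator).** For $h\in L^1(Q)$, form the row vector $\psi=(h,b^\top)$. With $(N)_k=N(N-1)\cdots(N-k+1)$, let
$$U(h)=\frac{N^k}{(N)_k}\det\begin{pmatrix}\frac{N}{N-k}\mathbb Q_N(r_*\psi)-\mathbb P_n\psi\\[2pt] \mathbb Q_N(b\,\psi)\end{pmatrix},\qquad \hat\theta(q,h)=\mathbb P_n\varphi(\cdot;q)+U(h).$$

Suppose that $r_*=0$ and that $\hat G=\mathbb Q_N(bb^\top)$ is invertible. A Schur complement then gives
$$U(h)=\frac{N^k}{(N)_k}\det(\hat G)\,\{\mathbb Q_N(\hat rh)-\mathbb P_nh\},\qquad \hat r=b^\top\hat G^{-1}\mathbb P_nb.$$
Thus DF changes (1) in two ways. It fits the ratio by least squares on the evaluation data, and it multiplies the correction by $\det\hat G$. The second change removes the bias created by the first.

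**Theorem 1 (Mean and variance with an unknown ratio).** Under Assumption 3, fix square-integrable $q$ and $h$. Define
$$\bar h=\det(G)\{h-b^\top G^{-1}\mathbb E_O[bh]\},\qquad L=\|b^\top G^{-1}b\|_\infty,\qquad \bar r=\|r_0\|_\infty.$$
For every $n\ge1$ and $N>k$,
$$\mathbb E\,\hat\theta(q,h)=\theta_0,\qquad n\operatorname{Var}\hat\theta(q,h)=\sigma^2(q)+J(\bar h)+\mathrm{rem},$$
where
$$0\le\mathrm{rem}\le\Big\{\exp\Big(\frac{4kL}{N-k}\Big)-1\Big\}\,\bar r(1+\rho\bar r)\,\mathbb E_O\bar h^2.$$

Setting $k=0$, $q=\hat\mu_\lambda$, and $h=\omega\hat g$ recovers the result for (1). In that case the remainder is zero, and the proof needs only finite variances. For $k>0$, not knowing $\gamma$ has two costs. The correction must be orthogonal to $b$, and there is a remainder of order $kL/N$, governed by the *large* sample.

**Corollary 1.1 (Population oracle).** Let
$$\mathcal V^\star=\sigma_0^2+\min\{J(h):\mathbb E_O[bh]=0\}.$$

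(i) The minimum is attained at some $h^\star$ in the span of $p_O\tau_0$, $p_O$, and the functions $p_Ob_j/r_0$.

(ii) If $r_*=0$, then $\mathcal V^\star=\mathcal V(\mathcal S)$ with $\mathcal S=\operatorname{span}\{b_j/r_0\}$. Hence $\mathcal V^\star<\mathcal V_{\rm RCT}$ unless $r_0\tau_0\in\operatorname{span}\{b_j\}$.

(iii) If $k=0$, then $\mathcal V^\star\le\mathcal V_{\rm AIPWF}$. At the optimal $(\lambda,\omega)$, the gap is
$$\sigma^2(\hat\mu_\lambda)-\sigma_0^2+\operatorname{Var}_R(\omega\hat g-h^\star)+\rho\operatorname{Var}_O\{r_0(\omega\hat g-h^\star)\}.$$

The AIPWF oracle is optimal within a two-parameter family. The next result shows that $\mathcal V^\star$ bounds all unbiased estimators.

**Theorem 2 (Lower bound).** Let $T$ be any estimator based on $n$ trial and $N$ OBS records that is unbiased under the model of Assumption 3. Then $n\operatorname{Var}T\ge\mathcal V^\star$ at every law in that model.

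### 3.2 Misspecifying the Ratio

Outside the linear model, the bias is bounded by a product of two approximation errors.

**Proposition 1 (Drift).** Suppose that $G$ is invertible and $N>k$, but $r_0$ need not equal $r_*+\gamma^\top b$. Then $\mathbb E\,\hat\theta(q,h)-\theta_0=\mathbb E_O[(r_*-r_0)\bar h]$. Its absolute value is at most
$$\min_\gamma\|r_0-r_*-\gamma^\top b\|_{L^2(Q)}\,\|\bar h\|_{L^2(Q)}.$$

**Remark 1 (Some ratio model is necessary).** An estimator that is unbiased for every ratio is unbiased under the model spanned by $r_0$ and $r_0s$, for each bounded $s$. Letting $s\to\tau_0$ in Theorem 2 gives $n\operatorname{Var}T\ge\mathcal V_{\rm RCT}$.

The calibrated estimator of Jung and Yang (2026, Thm. 2(ii)) needs no ratio model and meets the same barrier. Let $h$ be the limit of its $\hat\omega\hat g$, and let $n_{\rm nuis}$ be the number of trial records used for calibration. To first order, the variance in that theorem is at least
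$$\frac{\sigma_0^2+\operatorname{Var}_R(\tau_0-h)}n+\frac{\operatorname{Var}_Rh}{n_{\rm nuis}}\ \ge\ \frac{\mathcal V_{\rm RCT}}{n+n_{\rm nuis}},$$
by the Cauchy–Schwarz inequality.

### 3.3 Algorithm and Confidence Intervals

Following Jung and Yang (2026), we use separate nuisance, tuning, and evaluation samples from each source. The evaluation sizes are $n$ and $N$. The other four samples have size $n_0\le n$.

Fix a constant $K>1$. For a symmetric matrix $M$, let $[M]_K$ be $M$ with its eigenvalues below $1/K$ raised to $1/K$.

**Algorithm 1 (DF).**

1. *Nuisance samples.* Fit any regression $\hat q$ with values in $[-K,K]$, using OBS outcomes if desired, and put $\hat\tau=\hat q(\cdot,1)-\hat q(\cdot,0)$. Let $\tilde r$ be
$$r_*+b^\top[\mathbb Q^{\rm nuis}bb^\top]_K^{-1}\{\mathbb P^{\rm nuis}b-\mathbb Q^{\rm nuis}(r_*b)\},$$
clipped to $[1/K,K]$. Put $\hat f=(1+\rho\tilde r)^{-1}(\hat\tau,1,b^\top/\tilde r)^\top$.
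2. *Tuning samples.* Put $\tilde G=[\mathbb Q^{\rm tune}bb^\top]_K$ and $\tilde f=\hat f-\mathbb Q^{\rm tune}(\hat fb^\top)\tilde G^{-1}b$. Over $\|\omega\|\le\log n_0$, let $\hat\omega$ minimize
$$\hat{\mathcal V}_{\rm tune}(\omega)=\widehat{\operatorname{Var}}_R\{\varphi(V;\hat q)-\omega^\top\tilde f\}+\rho\,\widehat{\operatorname{Var}}_O(\tilde r\,\omega^\top\tilde f).$$
3. *Evaluation samples.* Return $\hat\theta=\hat\theta(\hat q,\hat\omega^\top\hat f/\det\tilde G)$. Also return $\hat{\mathcal V}=\hat{\mathcal V}_{\rm eval}(\hat\omega)$, the same criterion with evaluation-sample variances.

**Assumption 4 (Asymptotic conditions).** The laws are fixed, with $|Y|\le K$ in the trial, $1/K\le r_0\le K$, and $G\succeq I/K$. Also $n_0\to\infty$ and $\rho\to\rho_\infty\in[0,\infty)$.

**Theorem 3 (Data-driven DF).** Under Assumption 3:

(i) (Mean.) $\mathbb E\hat\theta=\theta_0$ at all sample sizes.

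(ii) (Coverage.) If Assumption 4 holds and $\sigma_0^2>0$, then $(\hat\theta-\theta_0)/(\hat{\mathcal V}/n)^{1/2}\to N(0,1)$ in distribution, whether or not $\hat q$ is consistent.

(iii) (Optimality.) If Assumption 4 holds and $\mathbb E\|\hat q(\cdot,a)-\mu_R(\cdot,a)\|^2_{L^2(P)}\to0$ for $a=0,1$, then $n\operatorname{Var}\hat\theta-\mathcal V^\star\to0$.

Part (iii) requires no rate. Clipped nearest-neighbor regression in each trial arm satisfies its condition for every law with $|Y|\le K$ (Stone, 1977). Taking $n_0=o(n)$ therefore attains Theorem 2 even when all samples are counted.

## 4 Fusion under a General Ratio Model

DF works because ratios in a linear model satisfy polynomial identities. We now show that such identities are the only source of unbiased gain.

**Assumption 5 (General ratio model).** The ratio is $r_0=w/\mathbb E_Ow$ for some $w\in\mathcal W$. Here $\mathcal W$ is a known family of measurable functions $\mathcal X\to[1/K,K]$ that is totally bounded in the supremum norm.

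### 4.1 The Optimal Variance

For $x\in\mathcal X^m$ and $S\subseteq[m]=\{1,\dots,m\}$, write
$$z^S=\prod_{i\in S}z_i,\qquad w^S=\prod_{i\in S}w(x_i),\qquad f_S=\sum_{i\in S}f(x_i).$$

**Definition 2 (Relations and algebraic scores).** A *relation at $x$* is a multiaffine polynomial $F(z)=\sum_Su_Sz^S$ such that
$$F\{cw(x_1),\dots,cw(x_m)\}=0\quad\text{for all }c>0,\ w\in\mathcal W.$$
The space $\mathcal S^\sharp$ consists of the $s\in L^2(P)$ for which
$$\frac{d}{d\epsilon}F\big(r_0(x_1)\{1+\epsilon s(x_1)\},\dots,r_0(x_m)\{1+\epsilon s(x_m)\}\big)\Big|_{\epsilon=0}=\sum_Su_Sr_0^Ss_S=0$$
for every $m$, $Q^m$-almost every $x$, and every relation $F$ at $x$.

The space $\mathcal S^\sharp$ contains the constants and the scores of smooth paths in $\mathcal W$ through the true ratio. It may be much larger than their span.

**Definition 3 (Block correction).** Fix $1\le a<m$, a function $f$, and a positive multiple $w$ of a member of $\mathcal W$. Let $(u_S)_{|S|=a}$ minimize $\sum_{|S|=a}w^S(f_S+u_S)^2$, subject to $\sum_{|S|=a}u_Sz^S$ being a relation at $x$. Put $\kappa^{w,f}(x)=u_{[a]}$.

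Divide the evaluation data into $M$ disjoint blocks, each with $a$ trial records followed by $m-a$ OBS records. Given nuisance-sample fits $\hat q$, $\hat\tau$, and $\tilde r$, define
$$\hat\theta^\sharp=\frac1{Ma}\sum_{\text{blocks}}\Big\{\sum_{i=1}^a\varphi(V_i;\hat q)+\kappa^{\tilde r,\hat\tau}(X_1,\dots,X_a,X'_1,\dots,X'_{m-a})\Big\}.\tag{3}$$

**Theorem 4 (Optimal unbiased variance).** Under Assumption 5, $\mathcal S^\sharp$ is a closed subspace, and:

(i) (Lower bound.) For all $n$ and $N$, every estimator $T$ that is unbiased under $\mathcal W$ satisfies $n\operatorname{Var}T\ge\mathcal V(\mathcal S^\sharp)$.

(ii) (Attainment.) Let $n\to\infty$ and $\rho\to\rho_\infty\in[0,\infty)$. There are block sizes and fitting rules, using $o(n)$ nuisance records and not depending on the law, for which (3) is exactly unbiased under $\mathcal W$ and
$$n\operatorname{Var}\hat\theta^\sharp-\mathcal V(\mathcal S^\sharp)\to0$$
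at every law in the model with $|Y|\le K$ in the trial.

### 4.2 Which Models Allow Borrowing

Let $\mathcal W=\{w_\gamma:\gamma\in\Gamma\}$ satisfy Assumption 5, with $\Gamma\subseteq\mathbb R^k$ open and connected. Suppose that $w_\gamma(x)$ is real analytic in $\gamma$, with uniformly bounded gradient.

Let $\mathcal S_\gamma$ be the span of $1$ and the coordinates of $\nabla_\gamma\log w_\gamma$. Then $\mathcal V(\mathcal S_\gamma)$ is the usual semiparametric bound (compare Chen et al., 2008). The inclusions $\mathcal S_\gamma\subseteq\mathcal S^\sharp\subseteq L^2(P)$ give
$$\mathcal V(\mathcal S_\gamma)\le\mathcal V(\mathcal S^\sharp)\le\mathcal V_{\rm RCT}.$$

**Definition 4 (Fractional model).** The model is *fractional on $B\subseteq\mathcal X$* if there are analytic maps $\alpha,\beta:\Gamma\to\mathbb R^p$ and measurable maps $f_1,f_2:B\to\mathbb R^p$ such that
$$w_\gamma(x)\,f_2(x)^\top\beta(\gamma)=f_1(x)^\top\alpha(\gamma)\qquad(x\in B,\ \gamma\in\Gamma),$$
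with $f_2(x)^\top\beta(\cdot)\not\equiv0$ for each $x\in B$. It is *rational* if this holds with $B=\mathcal X$ and polynomial $\alpha,\beta$.

**Theorem 5 (When OBS covariates help).** Fix $Q$.

(i) If the model is fractional on no set of positive $Q$-measure, then $\mathcal S^\sharp=L^2(P)$ for every $\gamma$.

(ii) If it is fractional on $B$ with $Q(B)>0$, then for Lebesgue-almost every $\gamma$, the restrictions to $B$ of the members of $\mathcal S^\sharp$ form a finite-dimensional space.

(iii) If it is rational, then $\mathcal S^\sharp=\mathcal S_\gamma$ for almost every $\gamma$.

When $Q$ has no atoms, part (ii) leaves bounded functions $\tau_0$ outside $\mathcal S^\sharp$. Theorems 4 and 5 then give an equivalence. *An unbiased estimator can have variance below $\mathcal V_{\rm RCT}/n$, for some parameter, outcome law, and sample sizes, if and only if the model is fractional on a set of positive measure.*

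The next corollary covers the power family used in survey calibration (Deville and Särndal, 1992).

**Corollary 5.1 (Power and exponential models).** Let $t:\mathcal X\to\mathbb R^k$ be bounded, and suppose that $t(X)$ has no atoms. Let $\Gamma$ be a ball about the origin on which $|\gamma^\top t|\le1/2$.

(i) If $w_\gamma=(1+\gamma^\top t)^\nu$ with $\nu\in\mathbb Z$, the optimal unbiased variance is $\mathcal V(\mathcal S_\gamma)$ for almost every $\gamma$.

(ii) If $\nu\notin\mathbb Z$, or if $w_\gamma=\exp(\gamma^\top t)$, every unbiased estimator has $n\operatorname{Var}T\ge\mathcal V_{\rm RCT}$, for all $\gamma$, $n$, and $N$.

Least-squares weights ($\nu=1$) and empirical-likelihood weights ($\nu=-1$) fall under (i). The exponential model, which underlies logistic classification and entropy balancing, falls under (ii). Part (ii) concerns exact unbiasedness only. Approximating the ratio by a linear model can still give a gain, at the bias described in Proposition 1.

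## 5 Fusion for the CATE

With an estimated ratio, the fused CATE loss of Jung and Yang (2026, Thm. 3) has an extra term in its mean, which can move its minimizer. The determinant removes this term for all candidate functions at once.

**Corollary 1.2 (Exact CATE target).** Under Assumption 3, for fixed $q$, $\omega$, and $\hat g\in L^2(P)$, and every $\tau\in L^2(P)$,
$$\mathbb E\Big[\mathbb P_n\{\varphi(\cdot;q)-\tau\}^2+\omega\,U\{(\hat g-\tau)^2\}\Big]=\sigma^2(q)+\mathbb E_R(\tau-\tau_0)^2.$$

## 6 Worked Example

Let $Q$ be uniform on $[-1,1]^2$, let $r_0=1+\gamma x_1$, and let $\tau_0=\sqrt3\,x_2$. Then $\mathcal V_{\rm RCT}=\sigma_0^2+1$. Take $r_*=0$ and $b=(1,\sqrt3\,x_1)^\top$, so that $G=I$ and $L=4$. Lemma 1 gives $h^\star=p_O\tau_0$ and
$$\mathcal V^\star=\sigma_0^2+\mathbb E_R(1-p_O)\le\sigma_0^2+\rho(1+\gamma^2/3).$$

**Size of the gain.** Let $\gamma=1/2$, $n=300$, and $N=15{,}000$. Theorem 1 gives $n\operatorname{Var}\hat\theta(\mu_R,h^\star)\le\sigma_0^2+0.025$, remainder included. With oracle inputs, DF thus removes at least 97.5% of the variance due to enrollment, while remaining unbiased throughout the model.

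**Effect of the model.** At $\gamma=0$, the models $1+\gamma x_1$, $\sqrt{1+\gamma x_1}$, and $\exp(\gamma x_1)$ share the same law and the same space $\mathcal S_\gamma$. The optimal unbiased variance is $\sigma_0^2+\rho/(1+\rho)$ for the first and $\sigma_0^2+1$ for the other two.

## 7 Conclusion

Exactly unbiased fusion does not require a known density ratio. Under a linear ratio model, DF has a closed form, a finite-sample variance guarantee, valid asymptotic intervals, and the smallest asymptotic variance of any unbiased estimator (Theorems 1–3). For other models, polynomial relations determine the attainable variance (Theorems 4 and 5).

These guarantees require a correct ratio model, a requirement that Remark 1 shows cannot be dropped altogether. The block estimator (3) establishes attainability, but we give no convergence rate for it. We have not run simulations.

## Appendix A. Proofs

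We use the Hoeffding decomposition (van der Vaart, 1998, Chs. 11–12). Consider a kernel $\kappa$ with $i$ trial and $j$ OBS arguments that is symmetric within each group and centered in each argument. Its U-statistic has second moment $\mathbb E\kappa^2/\{\binom ni\binom Nj\}$. Such statistics are orthogonal when their orders $(i,j)$ differ.

**Lemma 1.** If $h\perp\mathcal S$, then $\mathbb E_Rh=\mathbb E_O[r_0h]=0$. Write $h=p_Ou$ and use the norm $\|u\|^2=\mathbb E_R[p_Ou^2]$. Then
$$J(h)=\operatorname{Var}_R\tau_0-2\mathbb E_R[\tau_0h]+\mathbb E_R[h^2/p_O]=\operatorname{Var}_R\tau_0-\|\tau_0\|^2+\|\tau_0-u\|^2.$$
The constraint says that $u$ is orthogonal to $\mathcal S$ in this norm. The best $u$ is the residual of $\tau_0$ after projection on $\mathcal S$, which gives (2). ∎

**Theorem 1, Proposition 1, and Corollary 1.2.**

*Normalization.* The map $U$ is linear and vanishes on $\operatorname{span}\{b_j\}$. Replacing $b$ by $G^{-1/2}b$ divides it by $\det G$. We may therefore assume that $G=I$, $h=\bar h$, and $\|b\|^2\le L$. Index rows and columns by $0,\dots,k$. Then $\mathbb E_O[b_j\psi]$ is the unit vector $\mathbf e_j$.

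*Mean.* Expand the determinant by linearity in each row. A term that uses one OBS record in two rows vanishes, because both rows are multiples of $\psi(X'_l)$. Rows $1,\dots,k$ thus use $k$ distinct records, leaving $N-k$ choices for row 0. Hence $U(h)$ is the average, over $i$ and distinct $l_0,\dots,l_k$, of the determinant with rows
$$(r_*\psi)(X'_{l_0})-\psi(X_i),\quad(b_1\psi)(X'_{l_1}),\quad\dots,\quad(b_k\psi)(X'_{l_k}).\tag{4}$$
These rows are independent, so $\mathbb EU(h)$ is the determinant of their means, namely $\mathbb E_O[(r_*-r_0)h]$.

Since $\mathbb E_O[bh]=0$, this is zero under Assumption 3, and Cauchy–Schwarz gives Proposition 1. The mean calculation uses only $h\in L^1(Q)$. Corollary 1.2 follows from it and from $\mathbb E_R[\varphi\mid X]=\tau_0$.

*Decomposition.* In Definition 1, add $\gamma_jN/(N-k)$ times row $j$ to row 0, for each $j$. This replaces $r_*$ by $r_0$ without changing $U(h)$, so (4) also holds with $r_0$.

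Write row 0 of (4) as $(r_0\psi-\mathbb E_R\psi)(X'_{l_0})-(\psi-\mathbb E_R\psi)(X_i)$. Write row $j$ as $\mathbf e_j+(b_j\psi-\mathbf e_j)(X'_{l_j})$. Choosing the centered part in rows $I\subseteq[k]$ and the unit vector elsewhere gives the principal minor on $\{0\}\cup I$.

Sum over $|I|=j$ and symmetrize in the $j$ corresponding OBS arguments. Before centering, the resulting kernel is
$$\kappa_j(x_0,\dots,x_j)=\frac1{j!}\sum_{|I|=j}\det[b_I(x_1,\dots,x_j)]\,\det[\psi_{\{0\}\cup I}(x_0,\dots,x_j)].$$
Each bracket is the matrix of the listed functions evaluated at the listed points.

Therefore $U(h)=\sum_{j=0}^k(U_j^O-U_j^R)$. Here $U_j^R$ is the U-statistic of order $(1,j)$ obtained by centering $\kappa_j$ in every argument, with $x_0$ from the trial. Likewise, $U_j^O$ has order $(0,j+1)$ and comes from centering and symmetrizing $r_0(x_0)\kappa_j$.

The term $j=0$ is $\mathbb Q_N(r_0h)-\mathbb P_nh$. Its sum with $\mathbb P_n\varphi$ has variance $\{\sigma^2(q)+J(h)\}/n$. By orthogonality,
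$$\mathrm{rem}=n\sum_{j\ge1}\{\mathbb E(U_j^R)^2+\mathbb E(U_j^O)^2\}.$$

*Remainder.* The Cauchy–Binet formula and Hadamard's inequality give $\sum_I\det[b_I]^2\le L^j$. The coordinates of $\psi$ are orthogonal in $L^2(Q)$, so expanding the square gives
$$\int\det[\psi_{\{0\}\cup I}]^2\,dQ^{j+1}=(j+1)!\,\mathbb E_Oh^2.$$
By Cauchy–Schwarz,
$$\int\kappa_j^2\,dQ^{j+1}\le\frac{j+1}{j!}\binom kjL^j\,\mathbb E_Oh^2.$$
Centering and symmetrizing do not increase second moments. Put $\delta=kL/(N-k)$, and use $\binom kj\le k^j/j!$, $(N)_j\ge(N-k)^j$, and $(N)_{j+1}\ge N(N-k)^j$. This yields
$$\mathbb E(U_j^R)^2\le\frac{\bar r}n\,(j+1)\frac{\delta^j}{j!}\,\mathbb E_Oh^2,\qquad \mathbb E(U_j^O)^2\le\frac{\bar r^2}N\,(j+1)^2\frac{\delta^j}{j!}\,\mathbb E_Oh^2.$$
Since $(j+1)^2\le4^j$, summing over $j\ge1$ proves the bound. ∎

**Corollary 1.1.** Expanding the variances gives
$$J(h)=\operatorname{Var}_R\tau_0-2\mathbb E_R[(\tau_0-\theta_0)h]+\mathbb E_R[h^2/p_O]-(1+\rho)(\mathbb E_Rh)^2.$$
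Project $h$ on the span in (i), using the inner product $\mathbb E_R[h_1h_2/p_O]$. This preserves $\mathbb E_R[\tau_0h]$, $\mathbb E_Rh$, and $\mathbb E_O[bh]$, and does not increase $\mathbb E_R[h^2/p_O]$. A nonnegative quadratic on a finite-dimensional space attains its minimum, which proves (i).

For (ii), the constraint is $h\perp\operatorname{span}\{b_j/r_0\}$ in $L^2(P)$. This span contains $1$, so Lemma 1 applies. For (iii), expand the quadratic $J$ about its minimizer. ∎

The two lower bounds share a first step.

**Lemma 2 (Removing the outcomes).** Let $T$ be unbiased under a ratio model, with finite variance at a given law. Then there is a function $T_0$ of the covariates, symmetric within each sample, such that
$$n\operatorname{Var}T\ge\sigma_0^2+n\operatorname{Var}T_0.$$
Moreover, $T_0$ has mean $\int\tau_0\,dP'$ under every pair of covariate laws $(P',Q')$ in the model that has bounded densities with respect to $(P,Q)$.

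*Proof.* Averaging over permutations within each sample preserves unbiasedness and does not increase variance, so assume that $T$ is symmetric. Let $T_0$ be its conditional mean given all covariates. Changing only the covariate laws leaves $T_0$ and $\tau_0$ unchanged, which proves the last claim.

Let $\varepsilon=\varphi(V;\mu_R)-\tau_0(X)$. Take a bounded $v$ with $\mathbb E_R[v\mid X,A]=0$, and multiply the trial law by $1+\epsilon v$. This preserves $P$ and $e$, and adds $\epsilon\mathbb E_R[\varepsilon v]$ to $\theta_0$. Differentiating the unbiasedness identity gives
$$\mathbb E\Big[(T-T_0)\sum_iv(V_i)\Big]=\mathbb E_R[\varepsilon v].$$
By $L^2$ approximation, this also holds for $v=\varepsilon$. Cauchy–Schwarz then gives $n\mathbb E(T-T_0)^2\ge\sigma_0^2$. ∎

**Theorem 2.** Assume that $\operatorname{Var}T<\infty$. With $T_0$ from Lemma 2, put
$$T_R(x)=n\mathbb E[T_0-\theta_0\mid X_1=x],\qquad T_O(x)=N\mathbb E[T_0-\theta_0\mid X'_1=x].$$
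The Hoeffding decomposition gives $n\operatorname{Var}T_0\ge\operatorname{Var}_RT_R+\rho\operatorname{Var}_OT_O$.

For bounded $u$ with $\mathbb E_Ou=0$ and for $\beta\in\mathbb R^k$, consider
$$dQ_\epsilon=(1+\epsilon u)\,dQ,\qquad dP_\epsilon=(r_0+\epsilon\beta^\top b)\,dQ_\epsilon.$$
The mass of $P_\epsilon$ has derivative $\ell(u,\beta)=\mathbb E_O[r_0u+\beta^\top b]$ at zero. We claim that $\ell(u,\beta)=0$ implies
$$\mathbb E_O[(T_R-\tau_0+\theta_0)(r_0u+\beta^\top b)]+\mathbb E_O[T_Ou]=0.\tag{5}$$

If $\ell\not\equiv0$, the implicit function theorem restores unit mass by an $O(\epsilon^2)$ move in a direction where $\ell\ne0$. The corrected path lies in the model for small $\epsilon$. Differentiating $\mathbb E_\epsilon T_0=\int\tau_0\,dP_\epsilon$ along it gives (5). If $\ell\equiv0$, the paths for $(u,0)$ and $(0,\beta)$ have unit mass exactly, and adding their identities gives (5).

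For general $(u,\beta)$, the left side of (5) therefore equals $c\,\ell(u,\beta)$ for some constant $c$. With $h=\tau_0-\theta_0-T_R+c$, this reads
$$\mathbb E_O[(T_O-r_0h)u]=\beta^\top\mathbb E_O[bh]\quad\text{for all }(u,\beta).$$
Thus $\mathbb E_O[bh]=0$ and $T_O-r_0h$ is constant. Hence $n\operatorname{Var}T_0\ge J(h)\ge\mathcal V^\star-\sigma_0^2$. ∎

**Theorem 3.** The inputs to step 3 are bounded and independent of the evaluation samples. Theorem 1, applied conditionally, gives (i).

For the remaining parts, define
$$f^\perp=\hat f-\mathbb E_O[\hat fb^\top]G^{-1}b,\qquad \bar f=\frac{\det G}{\det\tilde G}f^\perp,\qquad v(\omega)=\sigma^2(\hat q)+J(\omega^\top f^\perp).$$
The function $\bar h$ of Theorem 1 is $\hat\omega^\top\bar f$.

Under Assumption 4, the functions $\tilde r$, $\hat f$, $\tilde f$, $f^\perp$, $\bar f$, and $\varphi(\cdot;\hat q)$ are uniformly bounded. The map $[\cdot]_K$ is the Frobenius projection on a convex set containing $G$. On bounded subsets of that set, the inverse and the reciprocal determinant are Lipschitz. Variance bounds for bounded sample means therefore give
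$$\mathbb E\big[\|\tilde r-r_0\|_\infty+\|\tilde f-f^\perp\|_\infty+\|\bar f-f^\perp\|_\infty\big]=O(n_0^{-1/2}).$$

The function $f^\perp$ depends only on the nuisance samples. Consequently the coefficients of the three quadratics
$$\hat{\mathcal V}_{\rm tune}(\omega),\qquad\hat{\mathcal V}_{\rm eval}(\omega),\qquad\sigma^2(\hat q)+J(\omega^\top\bar f)$$
differ from those of $v(\omega)$ by $O(n_0^{-1/2})$ in mean. On the ball $\|\omega\|\le\log n_0$, the largest difference from $v$ has mean $O(n_0^{-1/2}\log^2n_0)=o(1)$. The remainder in Theorem 1 is $O(N^{-1}\log^2n_0)=o(1)$.

For (ii), it follows that $\hat\theta$ equals $\mathbb P_n(\varphi-\bar h)+\mathbb Q_N(r_0\bar h)$ up to $o_p(n^{-1/2})$. The summands are conditionally independent and of size $O(\log n_0)$. The conditional variance is at least $\sigma_0^2/n$, and $n$ times this variance differs from $\hat{\mathcal V}$ by $o_p(1)$. Lyapunov's theorem and Slutsky's lemma give the claim.

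For (iii), Corollary 1.1(i) gives a fixed $\omega^\star$ such that $\omega^{\star\top}\hat f$ converges in mean square to the oracle $h^\star$ at $\rho_\infty$. So does $\omega^{\star\top}f^\perp$, because $\mathbb E_O[bh^\star]=0$. Since $\omega^\star$ eventually lies in the ball,
$$n\operatorname{Var}\hat\theta=\mathbb Ev(\hat\omega)+o(1)\le\mathbb Ev(\omega^\star)+o(1)\to\mathcal V^\star|_{\rho=\rho_\infty}.$$
Also $v\ge\mathcal V^\star$. Finally, $\mathcal V^\star$ is a finite-valued infimum of nondecreasing affine functions of $\rho$, and so is continuous on $[0,\infty)$. ∎

For Theorem 4 we need to describe all unbiased estimators of zero. Let $m=a+a'$ with $a,a'\ge1$. Let $\kappa\in L^2(Q^m)$ be symmetric in its first $a$ arguments and in its last $a'$, and write $\kappa[S]=\kappa(x_S,x_{S^c})$. Call $\kappa$ *null* if $\sum_{|S|=a}\kappa[S]z^S$ is a relation at almost every $x$.

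**Lemma 3 (Null kernels).**

(a) The kernel $\kappa$ is null if and only if it has mean zero under $P'^a\times Q'^{a'}$ whenever $dQ'/dQ$ is bounded away from $0$ and $\infty$ and $dP'\propto w\,dQ'$ for some $w\in\mathcal W$.

(b) For $f\in L^2(Q)$, the kernel $\kappa^{w,f}$ is null and does not change when a constant is added to $f$. If $f$ is bounded, it is bounded and has mean zero at every law in the model.

(c) For null $\kappa$, put $h_\kappa(x)=-a\mathbb E[\kappa\mid X_1=x]$. Then $a'\mathbb E[\kappa\mid X'_1=x]=r_0(x)h_\kappa(x)$.

(d) In $L^2(P)$, the space $\mathcal S^\sharp$ is the orthogonal complement of the functions $h_\kappa$, taken over null kernels of all orders.

*Proof.* (a) With $r'=dP'/dQ'$, symmetry gives
$$\int\kappa\,d(P'^a\times Q'^{a'})=\binom ma^{-1}\int\sum_{|S|=a}\kappa[S]\,r'^S\,dQ'^m.\tag{6}$$
So null kernels have mean zero.

Conversely, fix $w$ and put $\Psi=\sum_S\kappa[S]w^S$. Take $dQ'/dQ\propto c_0+\sum_{j=1}^mc_j1_{B_j}$ with positive $c_j$. After clearing normalizing constants, (6) is a polynomial in the $c_j$ that vanishes identically. Its coefficient of $c_1\cdots c_m$ is a positive multiple of $\int_{B_1\times\dots\times B_m}\Psi\,dQ^m$. Hence $\Psi=0$ almost everywhere. A countable dense subset of $\mathcal W$ gives one exceptional null set for all $w$.

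(b) The constraint space in Definition 3 is the orthogonal complement of countably many measurable vector fields. Gram–Schmidt therefore shows that the minimizer is measurable in $x$. By uniqueness it is equivariant under permutations, so $\kappa^{w,f}[S]=u_S$ at every $x$. It is the negative of a projection, so
$$\sum_Sw^Su_Sf_S=-\sum_Sw^Su_S^2,\qquad\sum_Sw^Su_S^2\le\sum_Sw^Sf_S^2.\tag{7}$$
This gives square integrability, and boundedness when $f$ is bounded. Equation (6) then gives mean zero. Every feasible $u$ has $\sum_Sw^Su_S=0$, so adding a constant to $f$ changes the objective only by a constant.

(c) Integrate $\sum_S\kappa[S]r_0^S=0$ over $x_2,\dots,x_m$. There are $\binom{m-1}{a-1}$ sets containing 1 and $\binom{m-1}a$ sets omitting it. These counts are in the ratio $a:a'$.

(d) The argument for (6) gives
$$\mathbb E_R[h_\kappa s]=-\binom ma^{-1}\int\sum_S\kappa[S]\,r_0^Ss_S\,dQ^m.$$
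This is zero when $s\in\mathcal S^\sharp$. Conversely, suppose that it is zero for all null kernels, and take $\kappa=\kappa^{r_0,s}$. By (7), $\kappa=0$ almost everywhere. Thus, at almost every $x$, we have $\sum_Su_Sr_0^Ss_S=0$ for every homogeneous relation of degree $a$.

Because $c$ is free in Definition 2, the homogeneous parts of a relation are relations. Those of degrees $0$ and $m$ vanish. Hence $s\in\mathcal S^\sharp$. ∎

**Theorem 4.** Closedness follows from Lemma 3(d).

*Lower bound.* Assume that $\operatorname{Var}T<\infty$. By Lemmas 2 and 3(a), $\kappa=T_0-\mathbb P_n\tau_0$ is null. By Lemma 3(c), the first-order projection of $T_0$ is $\mathbb P_n(\tau_0-h_\kappa)+\mathbb Q_N(r_0h_\kappa)$. Hence $n\operatorname{Var}T\ge\sigma_0^2+J(h_\kappa)$. Lemmas 3(d) and 1 finish the proof.

*Construction.* Use $n_0=\lfloor\sqrt n\rfloor$ nuisance records from each source. Let $\hat q$ be nearest-neighbor regression in each trial arm, clipped to $[-K,K]$. With a number of neighbors that diverges and is $o(n_0)$, and with ties broken at random, it is mean-square consistent for every law with $|Y|\le K$ (Stone, 1977).

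Let $\tilde r$ minimize $\mathbb Q^{\rm nuis}r^2-2\mathbb P^{\rm nuis}r$ over a finite $\eta$-net $\mathcal N_\eta$ of $\{cw:c\in[1/K,K],\,w\in\mathcal W\}$. The population criterion is $\|r-r_0\|^2_{L^2(Q)}$ plus a constant. Therefore
$$\mathbb E\|\tilde r-r_0\|^2_{L^2(Q)}\le\eta^2+C|\mathcal N_\eta|n_0^{-1/2},$$
where $C$ denotes constants depending only on $K$. Letting $\eta\to0$ slowly gives $\mathbb E\|\tilde r-r_0\|_{L^1(Q)}\le\epsilon_n$, for a sequence $\epsilon_n\to0$ that does not depend on the law.

Choose $a\to\infty$ with $a=o(n)$ and $a^2=o(\log(1/\epsilon_n))$. Put $a'=\min(a^2,\lfloor a/\rho\rfloor)$, $m=a+a'$, and $M=\lfloor n/a\rfloor$. Then $Ma'\le N$, $Ma/n\to1$, and $a/a'\to\rho_\infty$. For the finitely many $n$ with $a'=0$, omit the correction.

By Lemma 3(b), estimator (3) is unbiased given the fits. Write $\hat\kappa=\kappa^{\tilde r,\hat\tau}$, and let $\|\cdot\|$ be the norm of $L^2(P^a\times Q^{a'})$. The conditional variance is
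$$\frac1{Ma}\Big\{\sigma^2(\hat q)+a^{-1}\|(\tau_0-\theta_0)_{[a]}+\hat\kappa\|^2\Big\}.\tag{8}$$

*A comparison kernel.* Fix a finite sum $h=\sum_lh_{\kappa_l}$ over null kernels. For large $n$, let $\kappa^\circ$ be $a$ times the sum of their U-statistics over one block. It is null by Lemma 3(a). Lemma 3(c) and the Hoeffding decomposition give
$$a^{-1}\|(\tau_0-\theta_0)_{[a]}+\kappa^\circ\|^2=J(h)|_{\rho=a/a'}+O(1/a).\tag{9}$$

*Effect of the fits.* Put $f=\hat\tau-\mathbb E_R\hat\tau$, so that $\hat\kappa=\kappa^{\tilde r,f}$ and $|f|\le4K$. Let $\Lambda(x)=\exp\sum_{i\le m}|\log(\tilde r/r_0)(x_i)|$. Then $\Lambda^{-1}\le\tilde r^S/r_0^S\le\Lambda$. By optimality in Definition 3,
$$\sum_Sr_0^S(f_S+\hat\kappa[S])^2\le\Lambda^2\min_u\sum_Sr_0^S(f_S+u_S)^2\le\sum_Sr_0^S(f_S+\kappa^\circ[S])^2+(\Lambda^2-1)\sum_Sr_0^Sf_S^2.$$
The last step uses the two feasible choices $u_S=\kappa^\circ[S]$ and $u=0$.

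Both ratios lie in $[K^{-2},K^2]$, so $\Lambda^2-1\le C^m\sum_i|\tilde r-r_0|(x_i)$. Integrating as in (6) gives
$$\|f_{[a]}+\hat\kappa\|^2\le\|f_{[a]}+\kappa^\circ\|^2+C^m\|\tilde r-r_0\|_{L^1(Q)}.$$
The last term has mean $o(1)$, by the choice of $a$. Replacing $f$ by $\tau_0-\theta_0$ changes either norm by at most $\sqrt a\,\|\hat\tau-\tau_0\|_{L^2(P)}$. Together with (8) and (9), this yields
$$\limsup n\operatorname{Var}\hat\theta^\sharp\le\sigma_0^2+J(h)|_{\rho=\rho_\infty}.$$
By Lemma 3(d), such functions $h$ are dense in $(\mathcal S^\sharp)^\perp$, so Lemma 1 gives the upper bound. Part (i), applied to the total sample sizes, gives the matching lower bound, since (2) is continuous in $\rho$. ∎

**Theorem 5(i).** We show by induction on $m$ that, for almost every $x\in\mathcal X^m$, the $2^m$ functions $\gamma\mapsto w_\gamma^S$ are linearly independent. The only relation is then zero, which proves the claim.

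The case $m=0$ is trivial. Suppose that the statement first fails at $m$. By Fubini's theorem, there are points $x_1,\dots,x_{m-1}$ with independent monomials, and a set $B$ with $Q(B)>0$, such that each $x\in B$ gives a nontrivial identity
$$w_\gamma(x)\sum_{S\subseteq[m-1]}f_{2,S}(x)w_\gamma^S=\sum_{S\subseteq[m-1]}f_{1,S}(x)w_\gamma^S\qquad\text{for all }\gamma.$$
The coefficients can be chosen measurably, as the first nonzero column of the projector on the solution space.

If $f_2(x)=0$, independence would force $f_1(x)=0$. So $f_2(x)\ne0$, and the sum on the left is not identically zero. The model is then fractional on $B$ with $\alpha=\beta=(w_\gamma^S)_S$, a contradiction. ∎

**Theorem 5(ii) and (iii).**

*A matrix of bounded rank.* Include the scale in the parameter: put $\xi=(c,\gamma)\in(0,\infty)\times\Gamma$ and $w_\xi=cw_\gamma$. Definition 2 is unchanged if $r_0$ is replaced by a positive multiple, so we may use $w_\xi$ as its base point. For $x\in B$, define the row vectors
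$$\phi(x,z)=(f_1(x)^\top,\,-zf_2(x)^\top),\qquad\phi_\xi(x)=\phi(x,w_\xi(x)).$$
The column vector $v=(c\alpha(\gamma),\beta(\gamma))$ satisfies $\phi_\xi v=0$.

Consider the dimension of the span of the coordinates of $\phi_\xi$, as functions on $B$ modulo null sets. Let $\ell\ge1$ be its maximum over $\xi$, attained at $\xi_1$. Split the coordinates as $\phi=(\phi',\phi'')$, where the $\ell$ coordinates of $\phi'_{\xi_1}$ are independent.

Remove a null set from $B$ so that the rows $\phi_\xi(x)$, $x\in B$, have rank at most $\ell$ for all $\xi$ in a countable dense set. By continuity, this then holds for every $\xi$. Each row $\phi(x_i,z_i)$ is affine in its own variable $z_i$. Hence every minor of order $\ell+1$ of such rows is a relation.

*Anchors.* Call $y\in B^\ell$ an *anchor at $\xi$* if the $\ell\times\ell$ matrix $\phi'_\xi(y)$ is invertible. By independence, the anchors at $\xi_1$ have positive measure. Fix one, $y^0$, and put
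$$C(\xi)=\phi'_\xi(y^0)^{-1}\phi''_\xi(y^0).$$
Wherever $C(\xi)$ is defined, the rank bound gives $\phi''_\xi=\phi'_\xi C(\xi)$ on $B$.

A nonzero analytic function vanishes only on a null set. By Fubini's theorem, almost every $\xi$ therefore has three properties: $C(\xi)$ is defined, the anchors at $\xi$ have positive measure, and $f_2^\top\beta(\gamma)\ne0$ almost everywhere on $B$. Fix such a $\xi$. The coordinates of $\phi'_\xi$ are then independent.

*Recovering a score.* Let $s\in\mathcal S^\sharp$ and $z_\epsilon=w_\xi(1+\epsilon s)$. Dots denote derivatives at $\epsilon=0$. For an anchor $y$, put
$$C_y(\epsilon)=\phi'(y,z_\epsilon(y))^{-1}\phi''(y,z_\epsilon(y)),$$
so that $C_y(0)=C(\xi)$.

Consider the minors with rows $(y,x)$ and with columns $\phi'$ plus one more. Up to sign, they are $\det\phi'(y)$ times the entries of $\phi''(x)-\phi'(x)C_y$. They are relations, so they vanish at $\epsilon=0$ together with their derivatives. For almost every anchor $y$ and almost every $x\in B$, this gives
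$$\dot\phi''(x)-\dot\phi'(x)C(\xi)=\phi'_\xi(x)\,\dot C_y.\tag{10}$$
The left side does not involve $y$. By independence, $\dot C_y$ equals a single matrix $D(s)$ for almost every anchor.

Split $v=(v',v'')$ in the same way as $\phi$. From $\phi_\xi v=0$ we get $v'=-C(\xi)v''$. Multiplying (10) by $v''$ then gives
$$-w_\xi\,s\,f_2^\top\beta(\gamma)=\dot\phi\,v=\phi'_\xi D(s)v''\quad\text{almost everywhere on }B.\tag{11}$$
Thus $s|_B$ lies in a fixed space of dimension at most $\ell$, which proves (ii). Equation (11) also shows that $D(s)$ determines $s|_B$.

*Polynomial constraints.* Let $\Phi$ be a real polynomial of degree $j\ge1$ with $\Phi\circ C\equiv0$. In each monomial, take the $i$th factor from a separate matrix argument. This gives a polynomial $\tilde\Phi(C_1,\dots,C_j)$ that is affine in each argument and equals $\Phi$ on the diagonal.

For anchors $y^1,\dots,y^j$ with separate variables $z^1,\dots,z^j$, put $C_i=\phi'(y^i,z^i)^{-1}\phi''(y^i,z^i)$ and consider
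$$\tilde\Phi(C_1,\dots,C_j)\prod_{i=1}^j\det\phi'(y^i,z^i).$$
By Cramer's rule, this is a multiaffine polynomial in the $j\ell$ variables. It vanishes at $z=w_{\xi'}$ for all $\xi'$ near $\xi$, and hence for all $\xi'$ by analyticity. It is therefore a relation. Differentiating along $z_\epsilon$, at almost any choice of anchors, gives
$$\nabla\Phi(C(\xi))\cdot D(s)=0.\tag{12}$$

*Rational models.* Now $B=\mathcal X$ up to a null set, and $C$ is a rational map. Let $Z$ be the Zariski closure of its complex image. The real polynomials $\Phi$ above generate the ideal of $Z$. So (12) says that $D(s)$ lies in the Zariski tangent space of $Z$ at $C(\xi)$.

We use generic smoothness: a dominant morphism of complex varieties is smooth on a nonempty Zariski-open subset of its domain (Hartshorne, 1977, Lemma III.10.5). On that subset it is surjective on tangent spaces. The complement meets $\mathbb R^{k+1}$ in a null set.

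For almost every $\xi$, it follows that $D(s)=dC(\xi)\dot\xi$ for some $\dot\xi$, which can be taken real. The score $s_0=\dot\xi^\top\nabla_\xi\log w_\xi$ belongs to $\mathcal S_\gamma\subseteq\mathcal S^\sharp$, and the chain rule gives $D(s_0)=dC(\xi)\dot\xi$. By (11), $s=s_0$, which proves (iii). ∎

**Corollary 5.1.** Integer powers give rational models, so (i) follows from Theorems 4 and 5. For (ii), it suffices by Theorem 4(i) to show that, almost surely, the only relation is zero.

In the exponential model, the subset sums $\sum_{i\in S}t(x_i)$ are almost surely distinct, because $t(X)$ has no atoms. Exponentials with distinct exponents are linearly independent on any open set.

For $\nu\notin\mathbb Z$, the vectors $t(x_i)$ are almost surely distinct and nonzero. Choose $v$ so that the numbers $c_i=v^\top t(x_i)$ are distinct and nonzero. A relation $F=F_0+z_mF_1$, with $F_0$ and $F_1$ free of $z_m$, vanishes along the curve $z_i=(1+c_i\zeta)^\nu$ for small $\zeta$.

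Continue this identity analytically around a complex loop that winds once about $-1/c_m$ and about no other $-1/c_i$. Only $z_m$ changes, and it is multiplied by $\exp(2\pi\mathrm i\nu)\ne1$. Subtracting the two identities shows that $F_1$ and $F_0$ both vanish along the curve. Induction on $m$ gives $F=0$. ∎
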